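# The Phase Transition and Continuum Limit of $R_p$ Distances on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a large random geometric graph, resistance distance records little more than the degrees of the two nodes. Nguyen and Mamitsuka (2016) proposed to measure the electrical flow in a $p$-norm instead. They proved that for $p=1$ the global part of this $R_p$ distance dominates the local part. We find the order of both parts for every $1\le p\le2$, and the exact first-order asymptotics of $R_p$ for every $p<2$. For $n$ points in dimension $d$ with degrees of order $k$, the rescaled distance converges to an explicit metric when $p<d/(d-1)$ and $k\ll n^{d/p-d+1}$. Both conditions are sharp. At $p=d/(d-1)$ with $d\ge3$, the global part can dominate while the distance still loses all global information. The results cover $\epsilon$-neighborhood and $k$-nearest neighbor graphs, with three weighting schemes, down to degrees of order $\log n$.

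## 1 Introduction

Distances computed from the graph Laplacian are widely used to find clusters in data. They take all paths between two nodes into account, and one matrix inversion serves all pairs. To be useful on large samples, such a distance must keep some information about the region between the nodes.

Resistance distance fails this test. On large random geometric graphs it is asymptotic to the sum of the inverse degrees of the two nodes (von Luxburg et al., 2014). One remedy is the $p$ resistance, the least $p$ energy of a unit flow. Alamgir and von Luxburg (2011) showed that its global part dominates for $p<d/(d-1)$ when degrees grow slowly. El Alaoui et al. (2016) and Slepčev and Thorpe (2019) analyzed the dual learning problem. However, $p$ resistance needs a separate optimization for each pair.

Nguyen and Mamitsuka (2016) avoided this cost by evaluating the $p$ energy on the ordinary electrical flow. Saito and Herbster (2023) later used a closely related quantity to approximate $p$ resistance. The main theorems of Nguyen and Mamitsuka say that the ratio of global to local energy diverges for $p=1$. They do not treat $p>1$, locate the transition, or identify a limit of the distance.

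The electrical potential has also been studied under the name of Poisson learning (Calder et al., 2020). Bungert et al. (2024) proved that it converges in $\ell^1$, with rates, on $\epsilon$-graphs with $\epsilon$ at least about $(\log n/n)^{1/(3d)}$. Armstrong and Venkatraman (2023) proved large-scale regularity and Green function bounds for homogeneous supercritical Poisson clouds. To analyze $R_p$, we need strong convergence of the currents on the edges, with control all the way to the two poles.

In this work, we (1) *determine the ratio of global to local energy up to constants* for all $1\le p\le2$, (2) *identify the limit of the distance*, including at the critical exponent, and (3) *locate the phase transitions* of $R_p$ and of the companion distance $R_{12}$. The idea is to truncate the potential at a level $M$. The truncated potential has energy at most $2M$, and its continuum limit has energy exactly $2M$, which forces the currents to converge strongly. We borrow truncations from the theory of elliptic equations with measure data (Boccardo and Gallouët, 1989; Dal Maso et al., 1999).

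Section 2 fixes the setting, Section 3 states the results and their consequences, and Section 4 concludes. The proofs are in the supplementary material after the references.

## 2 Problem Setting and Terminology

### 2.1 Distances on Random Geometric Graphs

**Random Geometric Graph.** Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. The node set $X$ consists of $n$ independent samples from a density $\rho$ that is smooth in $\Omega$, and continuous and positive on $\bar\Omega$. The edge set $E$ is that of the $\epsilon$-neighborhood graph or of the (symmetric or mutual) $k$-nearest neighbor graph. In both cases we link the two parameters by $k=n\epsilon^d$ and assume
$$k\ge K\log n,\qquad k/n\to0, \tag{1}$$
where $K$ is a large constant depending on $\Omega$ and $\rho$.

The resistance of an edge is $r_{xy}=\varphi(|x-y|/\epsilon)$, with one of the following choices.

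- Unweighted: $\varphi(\xi)=1$.
- Euclidean: $\varphi(\xi)=\xi$. The common factor $1/\epsilon$ changes neither the flow nor ratios of energies.
- Gaussian: $\varphi(\xi)=\exp(\xi^2/\sigma^2)$, with $\sigma>0$ fixed.

We write $\deg s=\sum_{y\sim s}r_{sy}^{-1}$, and $L$ for the Laplacian with conductances $r_{xy}^{-1}$.

**Flow and Energy.** Let $I$ be the unit electrical flow from a node $s$ to a node $t$.

- $E_p^{local}$: the sum of $r_e|I_e|^p$ over the edges incident to $s$ or $t$.
- $E_p^{global}$: the same sum over all other edges.
- $R_p(s,t)=(E_p^{local}+E_p^{global})^{1/p}$, and $R_{12}=\alpha R_2+(1-\alpha)R_1$.
- $pres(s,t)$: the minimum of $\sum_e r_e|Y_e|^p$ over unit flows $Y$ from $s$ to $t$.

**Admissible Pairs.** Fix a small $\theta>0$. Two nodes form an *admissible* pair if they are at distance at least $\theta$ from each other and from $\partial\Omega$.

Euclidean weights have unbounded conductances, so for these weights only we add two requirements. For every $j$, the $j$-th nearest neighbor of each of the two nodes must be at distance at least $(\theta j/n)^{1/d}$. A given node violates this with probability at most $\sum_j\binom nj(C\theta j/n)^j=O(\theta)$. If $d=2$, we also assume $k\le n^{1-\theta}$.

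Constants $c,C$ may depend on all fixed parameters, but not on $n$ or on the pair. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.2 Global Information Loss Problem

A distance loses global information if a power of it is asymptotic to $f_n(s)+f_n(t)$, a sum of terms that each involve one node. Such a sum does not reflect whether $s$ and $t$ lie in the same cluster.

Theorems 3.3 and 3.4 of Nguyen and Mamitsuka (2016) state that
$$E_1^{global}/E_1^{local}\to\infty \tag{2}$$
for both graph types and all three weightings. They allow a less restrictive class of regions than we do, and other Gaussian bandwidths on $\epsilon$-graphs. Statement (2) needs only a lower bound on the global part. Locating a transition also needs an upper bound, and ruling out information loss needs the limit itself.

## 3 $R_p$ and $R_{12}$ Distances on Large Graphs

### 3.1 Definition of the Limit

Let $p_d=d/(d-1)$, and let $\omega_d$ be the volume of the unit ball. Put $h=1$ for $\epsilon$-graphs and $h=(\omega_d\rho)^{-1/d}$ for $k$-nearest neighbor graphs. Define
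$$b_p(x)=\frac{\rho(x)^2}{2}\int_{|z|<h(x)}\varphi(|z|)^{1-p}|z_1|^p\,dz,\qquad a=b_2 .$$

**Definition 3.1.** *(Continuum energy).* For $s,t\in\Omega$, let $u_{st}\in W^{1,1}(\Omega)$ be the solution of
$$\int_\Omega a\,\nabla u\cdot\nabla\psi=\psi(s)-\psi(t)\qquad\text{for all }\psi\in C^\infty(\mathbb R^d) \tag{3}$$
whose gradient is square integrable outside every neighborhood of $\{s,t\}$. For $1\le p<p_d$, set
$$\mathcal G_p(s,t)=\int_\Omega b_p|\nabla u_{st}|^p .$$

Lemma S.4 shows that this is well defined and that $\mathcal G_p^{1/p}$ is a continuous metric on $\Omega$. In particular, $\mathcal G_p$ is not of the form $f(s)+f(t)$.

The metric detects bottlenecks. Suppose that a slab of width $w$ separates $s$ from $t$ and meets $\Omega$ in $S$. By (3), $\int_S a|\nabla u_{st}|\ge w$, so Hölder's inequality gives
$$\mathcal G_p(s,t)\ge w^p|S|^{1-p}\inf_S\,(b_p/a^p).$$
For $\epsilon$-graphs, $b_p/a^p$ is proportional to $\rho^{2-2p}$. Hence for $p>1$, a narrow or sparsely sampled passage forces a long distance.

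### 3.2 Dealing with Global Information Loss

Set
$$\Phi_p=\begin{cases}\epsilon^{(d-1)p-d},&p<p_d,\\ \log(1/\epsilon),&p=p_d,\\ 1,&p>p_d,\end{cases}\qquad\qquad \ell_p(s)=\frac{\sum_{y\sim s}r_{sy}^{1-p}}{(\deg s)^p}.$$
On unweighted graphs, $\ell_p(s)=(\deg s)^{1-p}$.

**Theorem 3.2.** *Let $1\le p\le2$. Almost surely, for all large $n$ and all admissible pairs,*
$$E_p^{local}\asymp k^{1-p},\qquad E_p^{global}\asymp k^{2-2p}\,\Phi_p .$$
*Consequently,*
$$\frac{E_p^{global}}{E_p^{local}}\asymp\begin{cases}n^{1-p}\epsilon^{-p},&p<p_d,\\ k^{-1/(d-1)}\log(1/\epsilon),&p=p_d,\\ k^{1-p},&p>p_d.\end{cases}$$

**Theorem 3.3.** *Let $1\le p\le 2$. Almost surely, the following hold uniformly over admissible pairs as $n\to\infty$.*

1. *$E_p^{local}=(1+o(1))\,(\ell_p(s)+\ell_p(t))$.*
2. *If $p<p_d$, then $E_p^{global}=(1+o(1))\,k^{2-2p}\,\Phi_p\;\mathcal G_p(s,t)$.*
3. *If $p=p_d$ and $d\ge3$, then $E_p^{global}=(1+o(1))\,k^{2-2p}\,\Phi_p\,(g(s)+g(t))$, where $g=(d\omega_d)^{1-p}\,b_p/a^p$.*

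For example, on unweighted graphs (2) sharpens to $E_1^{global}/E_1^{local}=(1+o(1))\,\mathcal G_1(s,t)/(2\epsilon)$. The critical case omitted from statement 3 is $d=p=2$, which is ordinary resistance distance.

**Remark 3.4.** The lower bounds on the ratio in Theorem 3.2 hold for every pair with $|s-t|\ge\theta$, without the other admissibility requirements. For such pairs and $p<p_d$, the ratio also diverges on connected graphs with $c\log n\le k<K\log n$.

### 3.3 The Phase Transition

Let $k^*=n^{d/p-d+1}$, so that $n^{1-p}\epsilon^{-p}=(k^*/k)^{p/d}$. Adding the local and global parts gives the following.

**Corollary 3.5.** *For $1\le p<p_d$, almost surely and uniformly over admissible pairs,*
$$R_p(s,t)^p=(1+o(1))\Big[\ell_p(s)+\ell_p(t)+k^{1-p}\,(k^*/k)^{p/d}\,\mathcal G_p(s,t)\Big].$$
*If $k/k^*\to0$, the rescaled $R_p$ distance converges to the metric $\mathcal G_p^{1/p}$. If $k/k^*\to\infty$, it loses global information. For $p_d\le p<2$, it loses global information for every $k$ satisfying (1).*

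The results have several consequences for the choice of parameters.

- **Transition in $p$.** If $k\asymp n^\kappa$ with $0<\kappa<1$, the transition is at $p^*=d/(d-1+\kappa)$. If $k=n^{o(1)}$, it is at $p_d$. For the value $p=(d+1)/d$ recommended by Nguyen and Mamitsuka, the global part dominates exactly when $k=o(n^{1/(d+1)})$.
- **Domination is not sufficient.** If $d\ge3$, $p=p_d$ and $k=o((\log n)^{d-1})$, the global part dominates. Yet the rescaled $R_p^p$ tends to $g(s)+g(t)$, which depends only on the density at the two nodes.
- **Transition in $\alpha$.** We have $R_1\asymp1/\epsilon$ and $R_2\asymp k^{-1/2}$, so the two terms of $R_{12}$ balance at $1-\alpha\asymp\epsilon/\sqrt k$. At the recommended value $1-\alpha=1/(kn^{1/d})$, the ratio of the $R_1$ term to the $R_2$ term is of order $k^{-1/2-1/d}$, which tends to zero.
- **A repair for dense graphs.** For $p<p_d$, the local edges can be left out of the sum at no extra cost. By Theorem 3.3, this recovers $\mathcal G_p$ for every $k$ satisfying (1).

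### 3.4 Comparison with $p$ Resistance Distance

**Corollary 3.6.** *Let $1\le p\le2$, and let the graph be unweighted or Gaussian weighted. Almost surely, for all large $n$ and all admissible pairs,*
$$pres(s,t)\le R_p(s,t)^p\le C\,pres(s,t).$$

For comparison, the bound of Saito and Herbster (2023) on $R_p/pres^{1/p}$ for general unweighted graphs is $|E|^{1/p-1/2}$. For $p>1$, our threshold $k\asymp k^*$ can be written as $n\epsilon^{q}\asymp1$ with $q=p/(p-1)$. This is the scale that Slepčev and Thorpe (2019) found for $q$-Laplacian learning, which is dual to the optimal flow problem. So using the electrical flow in place of the optimal flow does not move the transition.

## 4 Conclusion

We determined when the $R_p$ distance keeps global information on large random geometric graphs, and what that information is. Below a sharp threshold in the exponent and the degree, the distance converges to a weighted $L^p$ norm of a continuum electric field. Above the threshold, and at the critical exponent for $d\ge3$, its $p$-th power splits into two local terms. Rates of convergence and graphs of bounded degree are left for future work.

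# Supplementary Material: Proofs

We use standard facts about bounded connected Lipschitz domains: the Poincaré inequality, Rellich's theorem, density of smooth functions in $H^1$, and comparability of path distance with Euclidean distance. We also use the Sobolev inequality
$$\|f-\bar f\|_{L^q}\le C_q\|\nabla f\|_{L^2},$$
where $\bar f$ is the mean of $f$. It holds for $q=2d/(d-2)$ if $d\ge3$, and for all $q\ge2$ with $C_q\le C\sqrt q$ if $d=2$.

## S.1 Geometry of the Sample

For $\gamma\in\{1/2,1/3,\dots\}$, tile $\mathbb R^d$ by cubes of side $\gamma\epsilon$. A cube contained in $\Omega$ is *good* if its number of nodes is within a factor $1\pm\gamma$ of the expected number, and *bad* otherwise.

**Lemma S.1.** *There are constants $c_0,C_0,K$ and $A_\gamma$ such that, almost surely, each of the following holds for all large $n$.*

- *(G1) Nodes at distance at most $c_0\epsilon$ are adjacent, and adjacent nodes are at distance at most $C_0\epsilon$.*
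- *(G2) $|X\cap B(y,R)|\asymp nR^d$ for all $y\in\bar\Omega$ and $c_0\epsilon/16\le R\le\operatorname{diam}\Omega$.*
- *(G3) For any fixed $\gamma$, every ball of radius $k\epsilon$ meets at most $A_\gamma$ bad cubes.*

*Proof.* The probability of $B(y,R)$ is $\asymp R^d$. For (G2), it suffices to consider polynomially many balls, with centers and radii in $1/n$-nets. By Chernoff's bound, each count is within a factor 2 of its mean except with probability $2\exp(-cc_0^dk)$. The resulting constants in (G2) do not depend on $c_0$. We may therefore choose $c_0$ and $C_0$ so that (G2) implies (G1), and then choose $K$ so that the failure probabilities are summable.

Suppose that a ball of radius $k\epsilon$ meets $2A$ bad cubes. Then $A$ of them deviate in the same direction, so the count in their union has relative deviation more than $\gamma$. For a fixed family of $A$ cubes, this has probability at most $2\exp(-c\gamma^{d+2}Ak)$. There are at most $C_\gamma n(C_\gamma k)^{dA}$ relevant families. For large $A$ the product is summable, and the Borel–Cantelli lemma applies. □

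The rest of the argument is deterministic. By (G1) and (G2), the graph is connected, every node has $\asymp k$ neighbors, and $c|x-y|/\epsilon\le r_{xy}\le C$ on edges. If $s$ belongs to an admissible pair, then
$$\deg s\asymp k,\qquad \max_{y\sim s}r_{sy}^{-1}\le Ck^{1/2},\qquad \sum_{y\sim s}r_{sy}^{-2}\le Ck\,\Phi_2. \tag{S1}$$
This is immediate except for Euclidean weights. There it follows because the $j$-th largest conductance at $s$ is at most $(k/(\theta j))^{1/d}$, and $\log k\le C\log(1/\epsilon)$ when $d=2$.

## S.2 Inequalities on the Graph

Identify an ordered adjacent pair $(x,y)$ with the point $(x,z)$, where $z=(y-x)/\epsilon$. Let $\pi_n$ give mass $1/(2nk)$ to each such point, so that its total mass is $\asymp1$. For functions on $X$, define
$$Dw=\frac{w(y)-w(x)}\epsilon,\qquad \mathcal E_p(w)=\int r^{1-p}|Dw|^p\,d\pi_n,\qquad \mathcal E(w,w')=\int r^{-1}Dw\,Dw'\,d\pi_n .$$
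Write $\|w\|_q^q=\frac1n\sum_x|w(x)|^q$, and let $\|Dw\|_q$ be the norm in $L^q(\pi_n)$. Since $r\le C$, we have $\|Dw\|_p^p\le C\mathcal E_p(w)$. For energies restricted to a set $F$ of edges, Hölder's inequality gives
$$\mathcal E_p(w;F)\le \mathcal E_2(w;F)^{p/2}\Big(\int_F r\,d\pi_n\Big)^{1-p/2}\le C\,\mathcal E_2(w;F)^{p/2}\,\pi_n(F)^{1-p/2}. \tag{S2}$$

We transfer functions to $\Omega$ by smoothing, a standard device in discrete-to-continuum limits (García Trillos and Slepčev, 2016). For related graph Sobolev inequalities, see Mercer and van Gennip (2026). Put
$$B_x=\Omega\cap B(x,c_0\epsilon/4),\qquad \zeta_x(y)=\Big(\frac{c_0}4-\frac{|y-x|}\epsilon\Big)_+,\qquad \chi_x=\frac{\zeta_x}{\sum_{x'}\zeta_{x'}},\qquad \Lambda w=\sum_xw(x)\chi_x .$$
By (G2), $\chi_x\le C/k$ and $|\nabla\chi_x|\le C/(k\epsilon)$. The nodes $x$ with $y\in B_x$ form a clique of size $\asymp k$. Also,
$$\nabla\Lambda w=\sum_{x,x'}(w(x)-w(x'))\,\chi_{x'}\nabla\chi_x .$$
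Let $\partial w(x)=k^{-1}\sum_{y\sim x}|Dw(x,y)|$. These facts and Jensen's inequality give, for $1\le q\le2$,
$$\begin{gathered}\|\Lambda w\|_{L^q}\le C\|w\|_q,\qquad \|\nabla\Lambda w\|_{L^q}+\|\partial w\|_q\le C\|Dw\|_q,\\ |w(x)-\Lambda w(y)|\le C\epsilon\,\partial w(x)\quad\text{for }y\in B_x.\end{gathered} \tag{S3}$$

Let $H(\mu)=\mu^{2/d-1}$ if $d\ge3$, and $H(\mu)=\log(e/\mu)$ if $d=2$.

**Lemma S.2.** *Let $\bar w$ be the mean of $\Lambda w$ over $\Omega$.*

*(a) $\|w-\bar w\|_q\le C\|Dw\|_q$ for $1\le q\le 2$.*

*(b) If $f$ is a probability vector on $X$ with $n\sum_xf(x)^2\le1/\mu$, where $0<\mu\le 1$, then*
$$\Big|\sum_xf(x)w(x)-\bar w\Big|^2\le C\big(H(\mu)+\epsilon^2/\mu\big)\,\mathcal E_2(w).$$

*(c) For every node $s$, $\ \min_{\xi\in\mathbb R}\sum_{y\sim s}(w(y)-\xi)^2\le Ck^{-1}\sum_{\{x,y\}\in E}(w(x)-w(y))^2$.*

*Proof.* (a) Compare $w(x)$ with $\Lambda w$ on $B_x$ by (S3). Then use $\frac1n\sum_x1_{B_x}/|B_x|\le C$ and the Poincaré inequality for $\Lambda w$.

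(b) The probability density $f^*=\sum_xf(x)1_{B_x}/|B_x|$ satisfies $\|f^*\|_{L^2}^2\le Ck\epsilon^{-d}\sum_xf(x)^2\le C/\mu$. By (S3) and Cauchy–Schwarz,
$$\Big|\sum_x f(x)w(x)-\int f^*\Lambda w\Big|\le C\epsilon\mu^{-1/2}\|Dw\|_2 .$$
For $q\ge2$ with conjugate exponent $q'$, interpolation gives $\|f^*\|_{L^{q'}}\le C\mu^{-1/q}$. Hence
$$\Big|\int f^*\Lambda w-\bar w\Big|\le CC_q\,\mu^{-1/q}\|Dw\|_2 .$$
Take $q=2d/(d-2)$ if $d\ge3$, and $q=2+\log(1/\mu)$ if $d=2$.

(c) Let $\Sigma$ be the sum on the right. Consider balls of radius $c_0\epsilon/4$ centered in $\Omega$. Each holds $\asymp k$ nodes, and two with centers within $c_0\epsilon/2$ together form a clique. So the squared deviations of $w$ from its mean on one ball sum to at most $C\Sigma/k$. The means on two such nearby balls differ by at most $C\Sigma^{1/2}/k$.

Boundedly many balls cover the neighbors of $s$. As $\Omega$ is Lipschitz, each is joined to the ball at $s$ by a chain of bounded length. Take $\xi$ to be the mean on the ball at $s$. □

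## S.3 Proof of Theorem 3.2 and Theorem 3.3(1)

**Step 1: removing the spikes.** Let $LV=1_s-1_t$, so that $I_{xy}=(V(x)-V(y))/r_{xy}$. Let $P_s(y)=r_{sy}^{-1}/\deg s$ for $y\sim s$, and $P_s(y)=0$ otherwise. Write $P_sw=\sum_yP_s(y)w(y)$. Define
$$v=V-\frac{1_s}{\deg s}+\frac{1_t}{\deg t},\qquad W=nk\epsilon^2\,v,$$
and choose the additive constant so that $0$ is a median of $W$. Then $Lv=P_s-P_t$, that is,
$$\mathcal E(W,w)=P_sw-P_tw\quad\text{for all }w. \tag{S4}$$
The flow $(v(x)-v(y))/r_{xy}$ equals $I$ on the global edges. Its total $p$ energy is $N_p\,\mathcal E_p(W)$, where
$$N_p=(nk)^{1-p}\epsilon^{-p}=k^{2-2p}\epsilon^{(d-1)p-d}.$$

Let $T_M\xi=\max(-M,\min(\xi,M))$ and $M_*=H(\epsilon^d)\asymp\epsilon^{2-d}\Phi_2$. We claim that
$$\mathcal E_2(W)\le CM_*,\qquad \mathcal E_2(T_MW)\le2M\quad\text{for all }M>0. \tag{S5}$$
By (S1), Lemma S.2(b) applies to $P_s$ and $P_t$ with $\mu=c\epsilon^d/\Phi_2$. Taking $w=W$ in (S4) then gives $\mathcal E_2(W)\le C(M_*\mathcal E_2(W))^{1/2}$, which is the first bound. Since $T_M$ is nondecreasing and 1-Lipschitz, $\mathcal E_2(T_MW)\le\mathcal E(W,T_MW)\le2M$.

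**Step 2: the local edges.** We have $Lv(s)=0$, so $\xi=v(s)$ minimizes $\sum_{y\sim s}r_{sy}^{-1}(v(y)-\xi)^2$. By (S1), Lemma S.2(c) and (S5),
$$\sum_{y\sim s}r_{sy}^{-1}(v(y)-v(s))^2\le Ck^{1/2}\,k^{-1}N_2\,\mathcal E_2(W)\le Ck^{-5/2}\Phi_2 .$$
The same holds at $t$. By Hölder's inequality, the flow of $v$ has $p$ energy at most $Ck^{1-7p/4}\Phi_2^{p/2}$ on the $O(k)$ local edges. This is $o(k^{1-p})$, because $\Phi_2\le Ck$. It is also $o(k^{2-2p}\Phi_p)$, because $\Phi_2^{p/2}\le C\Phi_p$.

Now $I_{sy}=P_s(y)+(v(s)-v(y))/r_{sy}$, and $\sum_yr_{sy}P_s(y)^p=\ell_p(s)\asymp k^{1-p}$ by (S1). Minkowski's inequality proves Theorem 3.3(1) and the local estimate of Theorem 3.2. We also obtain
$$E_p^{global}=N_p\,\mathcal E_p(W)+o(k^{2-2p}\Phi_p). \tag{S6}$$

**Step 3: the upper bound.** Suppose that $\{W>M\}$ has $\mu n$ nodes, where $M>0$ and $\mu\ge\epsilon^d$. Then $\epsilon^2/\mu\le H(\mu)$, and $\{W\le0\}$ has at least $\mu n$ nodes. Apply Lemma S.2(b) to $T_MW$ and the uniform vectors on these two sets. With (S5), this gives $M^2\le CH(\mu)M$. The same argument applies to $-W$.

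Put $\tau(M)=M^{-d/(d-2)}$ if $d\ge3$, and $\tau(M)=e^{-cM}$ with $c$ small if $d=2$. Since $\epsilon^d\le C\tau(M)$ for $M\le M_*$, we conclude that
$$|\{x\in X:|W(x)|>M\}|\le Cn\,\tau(M),\qquad 0<M\le M_*. \tag{S7}$$

The edges touching this set have $\pi_n$-measure at most $C\tau(M)$. For $M\le M'\le\infty$, we have $|DT_{M'}W|\ge|DT_MW|$, with equality on all other edges. So (S2) and (S5) give
$$0\le\mathcal E_p(T_{M'}W)-\mathcal E_p(T_MW)\le C\min(M',M_*)^{p/2}\,\tau(M)^{1-p/2}. \tag{S8}$$
Let $J=\lfloor\log_2M_*\rfloor$. Summing over dyadic levels, with $M'=\infty$ at the last level, we get for $0\le i\le J$
$$0\le\mathcal E_p(W)-\mathcal E_p(T_{2^i}W)\le C\sum_{j=i}^J2^{jp/2}\,\tau(2^j)^{1-p/2}. \tag{S9}$$
Also, $\mathcal E_p(T_1W)\le C$ by (S2) and (S5).

For $d\ge3$, the terms in (S9) are $2^{j((d-1)p-d)/(d-2)}$. Thus $\mathcal E_p(W)$ is at most $C$, $C\log(1/\epsilon)$ or $C\epsilon^{d-(d-1)p}$, according as $p<p_d$, $p=p_d$ or $p>p_d$. For $d=2$ and $p<2$, the series converges. For $d=p=2$, use (S5). In every case, (S6) gives $E_p^{global}\le Ck^{2-2p}\Phi_p$.

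**Step 4: the lower bound.** This is the Nash-Williams argument with disjoint cuts, also used by Alamgir and von Luxburg (2011) and Nguyen and Mamitsuka (2016). Let $Y$ be any unit flow from $s$ to $t$. For $1\le j\le\theta/(5C_0\epsilon)$, put
$$\psi_j(x)=\min\big\{1,\ (|x-s|/(C_0\epsilon)-3j)_+\big\}.$$
Let $F_j$ be the set of edges across which $\psi_j$ changes. Their endpoints lie in the shell $3j-1<|x-s|/(C_0\epsilon)<3j+2$. So the $F_j$ are disjoint sets of global edges, and $|F_j|\le Ck^2j^{d-1}$.

Since $|\psi_j(x)-\psi_j(y)|\le Cr_{xy}$, summation by parts and Hölder's inequality give
$$1=\psi_j(t)-\psi_j(s)\le C\sum_{e\in F_j}r_e|Y_e|\le C\Big(\sum_{e\in F_j}r_e|Y_e|^p\Big)^{1/p}|F_j|^{1-1/p}.$$
Hence the global $p$ energy of $Y$ is at least $ck^{2-2p}\sum_jj^{(d-1)(1-p)}\ge ck^{2-2p}\Phi_p$. Taking $Y=I$ completes the proof. □

*Proof of Remark 3.4.* Step 4 uses only $|s-t|\ge\theta$ and the upper bounds in (G1) and (G2). For any pair, apply Lemma S.2(b) to $nk\epsilon^2V$, with $f=1_s$ and $f=1_t$, and $\mu=1/n$. As $H(1/n)\le Cn\epsilon^2$, this gives $R_2^2\le C/k$. Hölder's inequality then gives $E_p^{local}\le Ck^{1-p}$.

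If $c\log n\le k<K\log n$, the upper bounds in (G1) and (G2) persist, by comparison with $k=\lceil K\log n\rceil$. The currents leaving $s$ are nonnegative and sum to 1, and likewise for those entering $t$. So $E_p^{local}\le C$, and the ratio is at least $c(\log n)^{2-2p}\Phi_p\to\infty$. □

*Proof of Corollary 3.6.* Here $r\asymp1$, so by Hölder's inequality every unit flow has local energy at least $ck^{1-p}$. Add the bound of Step 4 and compare with Theorem 3.2. □

## S.4 Passing to the Continuum

Let $\pi$ be the measure $\frac12\rho(x)^2\,1_{\{|z|<h(x)\}}\,dx\,dz$ on $\Omega\times\mathbb R^d$, and put
$$\mathcal F_p(w)=\int\varphi(|z|)^{1-p}|z\cdot\nabla w|^p\,d\pi=\int_\Omega b_p|\nabla w|^p .$$
We write $w_n\to w$ if $\Lambda w_n\to w$ in $L^1(\Omega)$.

**Lemma S.3.** *Let $1<q\le2$. Suppose that the functions $w_n$ have bounded medians and $\|Dw_n\|_q\le C$. Then along a subsequence $w_n\to w\in W^{1,q}(\Omega)$. Along any such subsequence, the following hold.*

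*(a) $\Theta(w_n)\to\Theta(w)$ for every Lipschitz function $\Theta:\mathbb R\to\mathbb R$.*

*(b) $\mathcal E(w_n,\psi)\to\int_\Omega a\,\nabla w\cdot\nabla\psi$ for every $\psi\in C^\infty(\mathbb R^d)$.*

*(c) If $\mathcal E_2(w_n)$ is bounded, then $w\in H^1$ and $\mathcal F_2(w)\le\liminf\mathcal E_2(w_n)$. If moreover $\mathcal E_2(w_n)\to\mathcal F_2(w)$, then $\mathcal E_p(w_n)\to\mathcal F_p(w)$ for all $1\le p\le2$.*

*Proof.* By Lemma S.2(a) and (S3), $\Lambda w_n$ is bounded in $W^{1,q}$. Rellich's theorem gives the subsequence. Part (a) follows from the pointwise bound $|\Theta(\Lambda w_n)-\Lambda\Theta(w_n)|\le C\epsilon\,\Lambda(\partial w_n)$, a consequence of (S3).

*Convergence of the edge measures.* For each fixed $\gamma$, (G3) bounds the number of bad cubes by $CA_\gamma(1+1/(k\epsilon))^d=o(\epsilon^{-d})$. Let $\gamma=\gamma_n\to0$ so slowly that this number is still $o(\epsilon^{-d})$. Let $Z_n$ be the set of points within $4C_0\epsilon$ of a bad cube or of $\partial\Omega$. It is covered by $o(\epsilon^{-d})$ balls of radius $\epsilon$. So the pairs $(x,z)$ with $x$ within $\epsilon$ of $Z_n$ have measure $o(1)$ under both $\pi_n$ and $\pi$.

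Suppose that $x\in\Omega\setminus Z_n$, $|y-x|\le C_0\epsilon$ and $R\le C_0$. Counting cubes shows that $B(y,R\epsilon)$ holds $(\omega_dR^d\rho(x)+o(1))k$ nodes, uniformly. Therefore, in both graph models, two nodes $x\notin Z_n$ and $x+\epsilon z$ are adjacent if $|z|<h(x)-o(1)$, and not adjacent if $|z|>h(x)+o(1)$.

Let $Q\ne Q'$ be good cubes all of whose pairs of nodes are adjacent, and put
$$S(Q,Q')=\{(x,z):x\in Q,\ x+\epsilon z\in Q'\}.$$
This set has diameter $o(1)$, volume $\gamma^{2d}\epsilon^d$, and $\pi_n$-mass $(1+o(1))\frac12\rho(x)^2\gamma^{2d}\epsilon^d$ for $x\in Q$. Pairs of cubes near $|z|=h(x)$ or $z=0$ have total mass $o(1)$. Summing over pairs of cubes shows that $\pi_n\to\pi$ weakly.

*Weak convergence of the gradients.* We claim that for every bounded $F(x,z)$ that is continuous off $\{z=0\}$,
$$\int F\,Dw_n\,d\pi_n\to\int F\;z\cdot\nabla w\,d\pi. \tag{S10}$$
For such $F$, the norm in $L^{q'}(\pi_n)$ converges to the norm in $L^{q'}(\pi)$. By Hölder's inequality and density, we may thus assume that $F$ is smooth and compactly supported in $\{x\in\Omega,\ 0<|z|<h(x)\}$.

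On each good cube, let $\hat w_n$ be the mean of $w_n$ over the nodes of that cube. Elsewhere let $\hat w_n=\Lambda w_n$. A good cube has $|Q|/|X\cap Q|\le C/n$, so (S3) gives $\|\hat w_n-\Lambda w_n\|_{L^q}\le C\epsilon$. Hence the quotients
$$\hat D_n(x,z)=\frac{\hat w_n(x+\epsilon z)-\hat w_n(x)}{\epsilon}$$
are bounded in $L^q$ on compact subsets of $\Omega\times\mathbb R^d$. Moving the difference quotient onto the smooth function $F\rho^2$ shows that $\int F\hat D_n\,d\pi$ tends to the right side of (S10).

It remains to compare $\int F\,Dw_n\,d\pi_n$ with $\int F\hat D_n\,d\pi$. By Hölder's inequality, the sets $S(Q,Q')$ with $Q$ meeting $Z_n$ contribute $o(1)$ to both. In every other set $S(Q,Q')$ that meets the support of $F$, both cubes are good and all their pairs of nodes are adjacent. The $\pi_n$-average of $Dw_n$ over such a set is therefore exactly the constant value of $\hat D_n$ there. On this set, $F$ oscillates by $o(1)$, and the two masses have ratio $1+o(1)$. This proves (S10).

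*Parts (b) and (c).* For smooth $\psi$, we have $r^{-1}D\psi=z\cdot\nabla\psi(x)/\varphi(|z|)+O(\epsilon)$, and the leading term is bounded. So (S10) and rotational symmetry in $z$ give (b). The weak convergence of $\pi_n$ gives $\mathcal E_p(\psi)\to\mathcal F_p(\psi)$.

If $\mathcal E_2(w_n)$ is bounded, then $w\in H^1$ by (S3). Expanding the square gives
$$0\le\mathcal E_2(w_n-\psi)=\mathcal E_2(w_n)-\mathcal F_2(w)+\mathcal F_2(w-\psi)+o(1).$$
Letting $\psi\to w$ in $H^1$ proves the inequality in (c). If $\mathcal E_2(w_n)\to\mathcal F_2(w)$, the same identity, Minkowski's inequality and (S2) give
$$\limsup\big|\mathcal E_p(w_n)^{1/p}-\mathcal F_p(\psi)^{1/p}\big|\le C\,\mathcal F_2(w-\psi)^{1/2}.$$
Let $\psi\to w$ again. □

**Lemma S.4.** *The function $u_{st}$ exists and is unique up to an additive constant. For $p<p_d$, $\mathcal G_p^{1/p}$ is a continuous metric on $\Omega$. Suppose that $s\ne t$, that $u\in W^{1,1}(\Omega)$ solves (3), and that $\mathcal F_2(T_Mu)\le2M$ for all $M>0$. Then $u=u_{st}$ up to a constant, and $\mathcal F_2(T_Mu)=2M$ for all $M>0$.*

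*Proof.* The coefficient $a$ is smooth in $\Omega$ and bounded between positive constants. Let $G$ be the Dirichlet Green function of $-\operatorname{div}(a\nabla\cdot)$ on a smooth domain $\Omega'\Subset\Omega$ containing $s$ and $t$. Classically, $G$ is smooth off the diagonal, tends to $+\infty$ at the pole, and satisfies $|\nabla_xG(x,s)|\le C|x-s|^{1-d}$.

Multiply $G(\cdot,s)-G(\cdot,t)$ by a cutoff supported in $\Omega'$ and equal to 1 near both poles. The product solves (3) up to a smooth source of mean zero. The Lax–Milgram theorem gives an $H^1$ correction that removes this source. This constructs $u_{st}$, and shows that $\nabla u_{st}\in L^p$ depends continuously on $(s,t)$ for $p<p_d$.

By interior regularity, two solutions of (3) differ by a function smooth in $\Omega$. If both have square integrable gradients away from the poles, the difference lies in $H^1$ and is therefore constant. The same reasoning gives $\nabla u_{st}+\nabla u_{tt'}=\nabla u_{st'}$, and hence the triangle inequality. Symmetry and positivity follow from (3).

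Now let $u$ be as in the statement. It is smooth off the poles and tends to $+\infty$ at $s$ and to $-\infty$ at $t$. Let $B$ be a small ball around $s$, so that $\int_{\partial B}a\,\partial_\nu u=-1$. The function $T_Mu-M$ vanishes near $s$. For large $M$, Green's formula gives
$$\int_Ba|\nabla T_Mu|^2=\int_{\partial B}(u-M)\,a\,\partial_\nu u=M+O(1).$$
The same holds around $t$. So the energy of $T_Mu$ outside the two balls is bounded as $M\to\infty$. Thus $\nabla u$ is square integrable there, and $u=u_{st}$ up to a constant.

Finally, $T_Mu$ lies in $H^1$ and is constant near each pole. By approximation it may be used as a test function in (3), which gives $\mathcal F_2(T_Mu)=2M$. □

## S.5 Proof of Theorem 3.3(2)

Take admissible pairs $(s_n,t_n)$ along any subsequence. We may assume that $s_n\to s$ and $t_n\to t$, where $s,t$ are distinct points of $\Omega$. By (S6) and the continuity and positivity of $\mathcal G_p$, it suffices to show that $\mathcal E_p(W)\to\mathcal G_p(s,t)$ along a further subsequence.

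Fix $q\in(1,p_d)$. By Step 3, $\|DW\|_q\le C$, so Lemma S.3 gives a subsequence with $W\to u$. By (S4) and Lemma S.3(b), $u$ solves (3). By Lemma S.3(a), (c) and (S5),
$$\mathcal F_2(T_Mu)\le\liminf\mathcal E_2(T_MW)\le\limsup\mathcal E_2(T_MW)\le2M .$$
Lemma S.4 now shows that $u=u_{st}$ up to a constant, and that equality holds throughout. Lemma S.3(c) therefore gives $\mathcal E_p(T_MW)\to\mathcal F_p(T_Mu)$ for every $M$.

Let $M=2^i\to\infty$. Since $p<p_d$, (S9) shows that $\mathcal E_p(W)-\mathcal E_p(T_MW)$ is at most the tail of a fixed convergent series, for all large $n$. By monotone convergence, $\mathcal F_p(T_Mu)\to\mathcal G_p(s,t)$. □

## S.6 Proof of Theorem 3.3(3)

Let $d\ge3$ and $p=p_d$, and again let $s_n\to s$ and $t_n\to t$. Put
$$\delta_j=\mathcal E_p(T_{2^{j+1}}W)-\mathcal E_p(T_{2^j}W).$$
By (S8), $0\le\delta_j\le C$ for $0\le j<J$, and $\mathcal E_p(W)=\sum_{0\le j<J}\delta_j+O(1)$. Also $J=(d-2)\log_2(1/\epsilon)+O(1)$. By (S6), it is enough to show that
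$$\delta_j\to\frac{\log2}{d-2}\,(g(s)+g(t))\quad\text{whenever } j=j_n\to\infty\text{ and }J-j\to\infty. \tag{S11}$$
Indeed, the convergence is then uniform for $\sqrt J\le j\le J-\sqrt J$. In proving (S11), we may pass to subsequences.

**Step 1: rescaling.** Let $R=2^{-j/(d-2)}$, so that $R\to0$ and $\epsilon/R\to0$. Apply the map $x\mapsto(x-s_n)/R$ to the nodes. In all normalizations, replace $\epsilon$ by $\tilde\epsilon=\epsilon/R$ and $n$ by $\tilde n=nR^d$. This leaves $k$ and the resistances unchanged.

Put $\tilde W=2^{-j}W$. Then $\tilde{\mathcal E}_q(T_M\tilde W)=R^{(d-1)q-d}\,\mathcal E_q(T_{2^jM}W)$ for every $q$ and $M$. In particular,
$$\delta_j=\tilde{\mathcal E}_p(T_2\tilde W)-\tilde{\mathcal E}_p(T_1\tilde W).$$
Equation (S4) keeps its form. Fix $q\in(1,p_d)$. For each fixed $M>0$ and all large $n$, the bounds (S5), (S7) and (S9) become
$$\begin{gathered}\tilde{\mathcal E}_2(T_M\tilde W)\le2M,\qquad |\{|\tilde W|>M\}|\le C\tilde nM^{-d/(d-2)},\\ \tilde{\mathcal E}_q(\tilde W)-\tilde{\mathcal E}_q(T_1\tilde W)\le C.\end{gathered} \tag{S12}$$

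Let $O$ be a fixed ball or spherical shell centered at the origin. The subgraph induced on $O$ inherits (G1) and (G3). It also inherits (G2) for radii at least $c_0\tilde\epsilon/8$, the only radii used in Sections S.2 and S.4. On $O$, the functions $\rho$ and $h$ converge uniformly to $\rho(s)$ and $h(s)$. Thus (S3) and Lemma S.3 hold on $O$, with the same proofs and with constant coefficients $a(s)$ and $b_p(s)$. The smoothing operators of two such sets agree on their intersection, except within $O(\tilde\epsilon)$ of the boundaries. So the limits on different sets are consistent.

**Step 2: the limit is the fundamental solution.** On each ball $B(0,\lambda)$, the second bound in (S12) controls the medians of $\tilde W$. The first and third bounds control $\|D\tilde W\|_q$ there, because the difference in the third is nonnegative edge by edge. By a diagonal argument, $\tilde W$ converges on every ball to some $u\in W^{1,q}_{loc}(\mathbb R^d)$. By (S4) and Lemma S.3(b), $-a(s)\Delta u$ is the unit point mass at the origin.

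Apply Lemma S.3(a) with $1_{\{|\xi|>2M\}}\le\Theta(\xi)\le1_{\{|\xi|>M\}}$. The constant in $\|\Lambda w\|_{L^1}\le C\|w\|_1$ does not depend on $\lambda$. So (S12) gives $|\{|u|>2M\}|\le CM^{-d/(d-2)}$ for all $M>0$. Put
$$\Gamma_s(y)=\frac{|y|^{2-d}}{(d-2)\,d\omega_d\,a(s)} .$$
Then $u-\Gamma_s$ is harmonic on $\mathbb R^d$ and lies in weak $L^{d/(d-2)}$. Its mean over any ball of radius $\lambda$ is $O(\lambda^{2-d})$, so it vanishes by the mean value property. Hence $u=\Gamma_s$. Centering at $t_n$ gives the limit $-\Gamma_t$ in the same way.

**Step 3: no energy is lost.** Let $M\in\{1,2\}$, and fix $\lambda$ so large that $\Gamma_s,\Gamma_t<1$ outside $B(0,\lambda)$. Direct integration gives
$$\int_{\mathbb R^d}a(s)|\nabla T_M\Gamma_s|^2=M,\qquad \int_{|y|>\lambda}a(s)|\nabla T_M\Gamma_s|^2\le C\lambda^{2-d},$$
and likewise for $t$.

Apply the inequality of Lemma S.3(c) to $T_M\tilde W$ on four disjoint sets: the ball of radius $\lambda$ and the shell $\lambda<|y|<\lambda'$ around each pole. As $\lambda'\to\infty$, the four lower bounds add up to $2M$. By (S12), the total energy is at most $2M$. Therefore the energy in each of the two balls converges to its continuum value. The energy on all remaining edges is at most $C\lambda^{2-d}+o(1)$.

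By the second part of Lemma S.3(c), the contribution to $\delta_j$ of the ball around $s_n$ tends to
$$b_p(s)\int_{\{1<\Gamma_s<2\}}|\nabla\Gamma_s|^p=\frac{\log2}{d-2}\,g(s).$$
Here we used $|\nabla\Gamma_s|^p=(d\omega_d\,a(s))^{-p}|y|^{-d}$. The ball around $t_n$ contributes the same expression with $g(t)$.

Among the remaining edges, only those touching $\{|\tilde W|>1\}$ contribute to $\delta_j$. By (S12), their rescaled measure is at most $C$. By (S2), they contribute at most $C\lambda^{(2-d)p/2}+o(1)$. Letting $\lambda\to\infty$ proves (S11). □
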